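# Repeated eigenvalues and the minimum integrated variance of principal component projections

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sample principal component projection is unstable when the last eigenvalue retained nearly ties with the first one discarded. We ask whether bias can buy stability. Consider $N$ centered Gaussian curves whose leading $d\times d$ covariance block ranges over a relatively compact region, weighted by the Jeffreys measure. Take any projection-valued estimator whose bias, near the boundary of the region and away from ties, is locally uniformly below $1/2$. We show that its integrated variance is at least $(\pi/2+o(1))N^{-1}\log N$ times the Fisher area of the set of ties. The sample projection attains this bound when the ties on the boundary have zero area.

*Keywords:* Functional data analysis; Repeated eigenvalues; Principal components; Minimum variance; Fisher metric

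## 1. Introduction

Functional principal component analysis (FPCA) replaces each curve in a sample by its projection onto $J$ estimated eigenfunctions. The asymptotic theory of the method goes back to Dauxois et al. (1982). Petrovich and Reimherr (2017) showed that the estimated projection $\hat P_J$ has a linear expansion and is asymptotically normal however often the eigenvalues repeat, provided that $\lambda_J>\lambda_{J+1}$.

One exceptional set remains, the covariances with $\lambda_J=\lambda_{J+1}$. It has codimension two, but it is not negligible: the asymptotic variance grows like the inverse square of the gap, and so is not integrable around it. Near a tie, many subspaces describe the data almost equally well. An analyst might therefore accept a large bias to obtain a subspace that a second sample would reproduce, for example by adding a penalty or by falling back on a fixed basis in part of the parameter space. Can such a device reduce the total variance, or does it only move the instability elsewhere?

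Existing optimality results concern other criteria. Koltchinskii et al. (2020) prove efficiency bounds for linear functionals of an eigenvector with a separated eigenvalue. Wahl (2021) bounds the mean squared error from below, up to constants, over covariances with a given spectrum. Paindaveine et al. (2020) study tests when the gap tends to zero. We know of no earlier bound on the variance alone that allows arbitrary bias around the ties.

The closest mathematical work is geometric. For the flat Frobenius metric, Breiding et al. (2018) computed the volume of the set of unit-norm symmetric matrices with a repeated eigenvalue, and Kozhasov (2021) showed that the strata with prescribed multiplicities have zero mean curvature. Liu (2026) proved that the cone over the Veronese surface, which is the traceless part of the set of ties for $3\times3$ matrices, minimizes area modulo 2. Our problem involves the curved Fisher metric, in every dimension.

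We answer the question for Gaussian data, with the variance integrated against the Jeffreys measure over a finite-dimensional region. To first order, no estimator that roughly tracks the true projection near the boundary of the region improves on FPCA. The proof has two parts. First, the variance of any such estimator is bounded below by the area of some surface that agrees with the ties near the boundary. Second, among those surfaces the set of ties has strictly the least Fisher area.

## 2. Background

Let $\mathcal H$ be a real separable Hilbert space, and write $\|\cdot\|_{\mathcal S}$ and $\|\cdot\|_{\rm op}$ for the Hilbert–Schmidt and operator norms. Fix $1\le J<d<\infty$ and identify a $d$-dimensional subspace of $\mathcal H$ with $\mathbb R^d$. We observe independent centered Gaussian elements $X_1,\dots,X_N$ with covariance operator
$$C=A\oplus C_0 .$$
Here $C_0$ is a fixed covariance operator on the orthogonal complement, which may be trivial. The parameter $A$ belongs to the set $\mathcal P$ of positive definite $d\times d$ matrices. We regard $\mathcal P$ as an open subset of $\mathbb R^n$, $n=d(d+1)/2$, using the Frobenius inner product.

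Let $\lambda_1\ge\lambda_2\ge\cdots$ and $v_1,v_2,\dots$ be the eigenvalues and eigenfunctions of $C$. On the region we study, the first $d$ of these will be those of $A$. Put $P_J=P_J(A)=\sum_{j\le J}v_j\otimes v_j$, and define $\hat P_J$ in the same way from $\hat C=N^{-1}\sum X_i\otimes X_i$. With $Z_N=\sqrt N(\hat C-C)$, the linear term of Petrovich and Reimherr (2017) is
$$R_{J,N}=\sum_{j\le J<i}\frac{\langle Z_N,v_j\otimes v_i\rangle}{\lambda_j-\lambda_i}(v_j\otimes v_i+v_i\otimes v_j).\tag{1}$$
If $\gamma=\lambda_J-\lambda_{J+1}>0$, Proposition 1 of Jirak and Wahl (2024) gives
$$\|\hat P_J-P_J-N^{-1/2}R_{J,N}\|_{\mathcal S}\le 20\sqrt2\,J\,\|\hat C-C\|_{\rm op}^2/\gamma^2.\tag{2}$$

The Fisher information of one observation is the metric
$$g_A(B,B')=\tfrac12\operatorname{tr}(A^{-1}BA^{-1}B').$$
Its volume, $d\mathrm{vol}\propto(\det A)^{-(d+1)/2}dA$, is the Jeffreys measure. We write $\sigma$ for its $(n-2)$-dimensional Hausdorff measure and call this *area*. For two-dimensional subspaces $\nu,\xi$ of an inner product space, with orthonormal bases $(\nu_j)$ and $(\xi_l)$, let $[\nu,\xi]=|\det(\langle\nu_j,\xi_l\rangle)|$. This is the Jacobian of the orthogonal projection from $\nu^\perp$ to $\xi^\perp$. We write $[\nu,\xi]_A$ when the inner product is $g_A$.

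The set of ties is
$$\Delta=\{A\in\mathcal P:\lambda_J(A)=\lambda_{J+1}(A)\}.$$
It is semialgebraic and has locally finite area. The subset $\Delta^\circ$ on which the tied eigenvalue has multiplicity exactly two is a connected analytic submanifold of codimension two. The rest of $\Delta$ has codimension at least five. For a plane $L\subset\mathbb R^d$, let $\mathcal M_L$ be the two-dimensional space of traceless symmetric matrices with range in $L$. If $A\in\Delta^\circ$ has tied eigenspace $L_0$, the tangent space to $\Delta^\circ$ consists of the matrices whose compression to $L_0$ is scalar. Its $g_A$-normal plane is $\mathcal M_{L_0}$.

We also need a notion of parity. A continuous loop of rank $J$ projections is *odd* if it reverses the orientation of the range, and *even* otherwise. Parity is invariant under homotopy and additive modulo 2. Along a path $Q(t)$, the unit $J$-vector of the range moves at speed $\|\dot Q\|_{\mathcal S}/\sqrt2$. On an odd loop it travels to its negative, so
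$$\text{every odd loop has Hilbert–Schmidt length at least }\sqrt2\,\pi.\tag{3}$$

Near a point of $\Delta^\circ$, choose a smooth orthonormal frame for the span of $v_J$ and $v_{J+1}$. The traceless part of $A$ on this span has the form $\left(\begin{smallmatrix}a&b\\ b&-a\end{smallmatrix}\right)$, and $(a,b)$ are coordinates transverse to $\Delta^\circ$. The angle of $v_J$ is $\frac12\arg(a+\mathrm ib)$. Hence $P_J$ is odd on a small loop around $\Delta^\circ$. This is the sign change of Herzberg and Longuet-Higgins (1963).

Finally, a *cycle* in an open set $U\subset\mathcal P$ is a countably $(n-2)$-rectifiable set of locally finite area that has no boundary in $U$ as a flat chain modulo 2. Cycles are identified up to null sets and added by symmetric difference. The set $\Delta$ is a cycle in $\mathcal P$, since its boundary is an $(n-3)$-chain supported in the lower-dimensional set $\Delta\setminus\Delta^\circ$. We use the following standard facts. For the first three, see Fleming (1966), Federer (1969, Sections 4.2.26 and 4.3) and White (1999).

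* **(F1) Compactness.** A sequence of cycles in $U$ with bounded areas has a subsequence that converges, locally in the flat norm, to a cycle of finite area.
* **(F2) Slicing.** Suppose $T_N\to T$ in this sense, and let $F$ be a two-dimensional parallelogram. Then $\#(T_N\cap(F+y))\bmod2$ converges to $\#(T\cap(F+y))\bmod2$, locally in measure on $\{y:F+y\subset U\}$.
* **(F3) Constancy.** If $T$ is a compactly supported cycle in $\mathcal P$ and $\Phi:\mathcal P\to\mathbb R^{n-2}$ is smooth, then almost every fiber of $\Phi$ meets $T$ in an even number of points.
* **(F4) Regularity.** A cycle that minimizes area under compactly supported changes agrees almost everywhere with its support. The support is an analytic submanifold outside a closed set of zero $(n-3)$-dimensional measure. This is the theorem of Federer (1970), in its standard Riemannian form, together with Morrey (1958).

Only the equality statements below use (F4).

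## 3. Theoretical results

Let $\hat Q_N$ be any estimator, possibly randomized, with values in the rank $J$ orthogonal projections of $\mathcal H$. Its variance is
$$V_N(A)=\mathrm E_A\|\hat Q_N-\mathrm E_A\hat Q_N\|_{\mathcal S}^2 .$$
This is half the mean squared distance between the estimates from two independent samples. It makes sense even at a tie, where $P_J$ is undefined.

**Assumption 3.1.** The set $\Omega$ is open, its closure is a compact subset of $\mathcal P$, and $\lambda_d(A)>\|C_0\|_{\rm op}$ for all $A\in\bar\Omega$.

**Assumption 3.2.** There is a compact set $K\subset\Omega$ such that, for every compact $K'\subset\Omega\setminus(K\cup\Delta)$ and all sufficiently large $N$,
$$\sup_{A\in K'}\|\mathrm E_A\hat Q_N-P_J(A)\|_{\rm op}<\tfrac12 .$$

Some condition like Assumption 3.2 is needed, since a constant estimator has no variance. It asks nothing on $K$, which may fill all of $\Omega$ except a thin layer at the boundary. It holds for every estimator that is locally uniformly consistent outside $K\cup\Delta$. Examples include the leading projection of $\hat C$ minus a bounded penalty tending to zero, and any rule that departs from $\hat P_J$ only when the leading block of $\hat C$ falls in $K$.

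**Theorem 3.1.** *Let Assumptions 3.1 and 3.2 hold. Then*
$$\liminf_{N\to\infty}\frac N{\log N}\int_\Omega V_N\,d\mathrm{vol}\ \ge\ \frac\pi2\,\sigma(\Delta\cap\Omega).\tag{4}$$
*If the sequence on the left converges to the right side, then for every continuous $f$ on $\bar\Omega$,*
$$\frac N{\log N}\int_\Omega fV_N\,d\mathrm{vol}\to\frac\pi2\int_{\Delta\cap\Omega}f\,d\sigma .\tag{5}$$

**Theorem 3.2.** *Let Assumption 3.1 hold and suppose $\sigma(\Delta\cap\partial\Omega)=0$. Then $\hat P_J$ satisfies Assumption 3.2 with $K=\emptyset$, and*
$$\frac N{\log N}\int_\Omega\mathrm E_A\|\hat P_J-P_J\|_{\mathcal S}^2\,d\mathrm{vol}\to\frac\pi2\,\sigma(\Delta\cap\Omega).$$
*The same limit holds with the variance of $\hat P_J$ in place of its mean squared error.*

Thus FPCA has asymptotically minimum integrated variance. By (5), every estimator that matches it has its leading-order variance in the same place. As an example, take $d=2$, $J=1$ and $\Omega=\{a<\lambda_2\le\lambda_1<b\}$ with $a>\|C_0\|_{\rm op}$. The optimal constant is then $(\pi/2)\log(b/a)$.

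For estimators that track $P_J$ throughout the region, the Jeffreys weighting can be dropped.

**Corollary 3.1.** *Under the conditions of Theorem 3.2, let $f\ge0$ be continuous on $\bar\Omega$. Then (5) holds for both the variance and the mean squared error of $\hat P_J$. For any estimator satisfying Assumption 3.2 with $K=\emptyset$, the lower limit of the left side of (5) is at least the right side.*

Theorem 3.1 rests on two propositions. Define measures on $\bar\Omega$ by $d\mu_N=(N/\log N)\,1_\Omega V_N\,d\mathrm{vol}$.

**Proposition 3.1.** *Let Assumptions 3.1 and 3.2 hold, and suppose a subsequence of $\mu_N$ converges weakly to a finite measure $\mu$. Then there is a cycle $T$ in $\mathcal P$, equal to $\Delta$ outside $K$, such that $\mu\ge\frac\pi2\,\sigma|_{T\cap\Omega}$.*

**Proposition 3.2.** *If a cycle $T$ in $\mathcal P$ equals $\Delta$ outside a compact set $K\subset\mathcal P$, then $\sigma(T\cap K)\ge\sigma(\Delta\cap K)$. Equality holds only if $T=\Delta$.*

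**Proof of Theorem 3.1.** If the lower limit is finite, take a subsequence that realizes it and along which $\mu_N$ converges weakly to some $\mu$. The propositions give
$$\mu(\bar\Omega)\ge\tfrac\pi2\sigma(T\cap\Omega)\ge\tfrac\pi2\sigma(\Delta\cap\Omega),$$
which is (4). Under the additional hypothesis, both inequalities are equalities for every weak limit $\mu$. Hence $T=\Delta$ and $\mu=\frac\pi2\sigma|_{\Delta\cap\Omega}$, which proves (5). ∎

**Proof of Corollary 3.1.** The two theorems give (5) for the variance of $\hat P_J$. They also show that its integrated squared bias is $o(N^{-1}\log N)$, so (5) holds for the mean squared error.

For the last claim, let $\Omega'=\Omega\cap\{f>\varepsilon\}$. Along a subsequence realizing a finite lower limit, $\mu_N(\Omega')$ is bounded. Apply Proposition 3.1 on $\Omega'$ with $K=\emptyset$, so that $T=\Delta$, and let $\varepsilon\downarrow0$. ∎

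## 4. Proofs

The symbol $\lesssim$ denotes an inequality up to a constant independent of $N$.

### 4.1. Proof of Proposition 3.1

We use the Cramér–Rao bound as a differential inequality for the mean, an idea of Hodges and Lehmann (1951). It turns the variance into a Ginzburg–Landau energy. Step 2 is the ball construction of Sandier (1998) and Jerrard (1999). Steps 3 and 4 adapt the grid method of Alberti et al. (2005), which Canevari and Orlandi (2021) extended to targets of the present kind.

Fix open sets with $K\subset U\Subset U'\Subset\Omega$, and take $N$ large. Put
$$\ell=\log N,\qquad\rho=N^{-1/2}\ell^{-1},\qquad\delta=\ell^{-5}.$$
Balls and distances are Euclidean unless stated otherwise. The Euclidean and Fisher metrics are comparable on $\bar\Omega$.

*Step 1: the set where the variance is large.* The function $u(A)=\mathrm E_A\hat Q_N$ is smooth, and
$$0\le u\le I,\qquad\operatorname{tr}u=J,\qquad V_N=J-\|u\|_{\mathcal S}^2=\operatorname{tr}(u-u^2).$$
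The scores $s_1,\dots,s_n$ of the sample in $g_A$-orthonormal directions are uncorrelated with variance $N$. Since $\partial_ku=\mathrm E_A[(\hat Q_N-u)s_k]$, Bessel's inequality gives
$$|\nabla u|_g^2:=\sum_k\|\partial_ku\|_{\mathcal S}^2\le NV_N.\tag{6}$$
In particular $|\nabla V_N|_g\le2\sqrt{JNV_N}$, so $\sqrt{V_N}$ is $\sqrt{JN}$-Lipschitz for the Fisher distance.

Suppose $V_N<1/\ell$ at a point. The eigenvalues $a_i$ of $u$ then satisfy $\sum\min(a_i,1-a_i)<2/\ell$. As they sum to $J$, exactly $J$ of them exceed $1/2$, and $a_J-a_{J+1}>1-2/\ell$. The projection $w$ onto the leading $J$ eigenfunctions of $u$ is therefore smooth near that point. Its derivative has the form (1), so in every direction
$$\|\partial u\|_{\mathcal S}\ge(1-2/\ell)\|\partial w\|_{\mathcal S}.\tag{7}$$
For a loop $\Gamma$ in $\{V_N<1/\ell\}$, let $\chi_N(\Gamma)\in\{0,1\}$ be the parity of $w$ along $\Gamma$.

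If instead $V_N\ge1/\ell$ at a point of $U'$, the Lipschitz bound gives $V_N\ge1/(4\ell)$ on the ball of radius $\rho$ around it. Since $\int_\Omega V_N\,d\mathrm{vol}\lesssim\ell/N=\ell^3\rho^2$, a maximal $2\rho$-separated set of such points has $\lesssim\ell^4\rho^{2-n}$ elements. Call the closed balls of radius $2\rho$ around them *bad*. They cover $U'\cap\{V_N\ge1/\ell\}$.

Let $b(G)$ be the number of bad balls meeting $G$. Suppose $G$ is convex, with dimension at most two, bounded diameter and planar area $|G|$. Its $2\rho$-neighborhood has volume $\lesssim\rho^{n-2}(|G|+\rho)$, so
$$\int_{\mathbb R^n}b(G+y)\,dy\lesssim\ell^4(|G|+\rho).\tag{8}$$

*Step 2: a planar bound.* Call a parallelogram $F$ *clean* if $b(F)\le\ell^5$ and no bad ball meets the part of $F$ within distance $\delta^2$ of $\partial F$. Applying (8) to $F$ and to the four strips along its sides gives
$$\mathrm{Leb}\{y:F+y\text{ is not clean}\}\lesssim|F|/\ell+\ell^4\delta^2\operatorname{diam}F+\ell^4\rho.\tag{9}$$
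Fix a constant inner product $g_0$ on $\mathbb R^n$. We claim that if $F\subset U'$ is clean and $\chi_N(\partial F)=1$, then
$$\int_F|\nabla_Fu|^2\ge\left(\tfrac\pi2-o(1)\right)\ell,\tag{10}$$
uniformly in $F$. Here the tangential gradient and the integral are taken with respect to $g_0$.

Cover the intersections of the bad balls with $F$ by $g_0$-discs of total radius $r_0\lesssim\ell^5\rho$. Whenever two discs meet, replace them by a disc that contains both and whose radius is the sum of theirs. Between such mergers, dilate all discs about their centers at unit exponential rate. Stop when the total radius is $c\delta^2$. For a small constant $c$, all discs stay inside $F$.

By additivity of parity, at each time some boundary circle is odd. If that circle has radius $r$, then (3) and the Cauchy–Schwarz inequality show that the integral of $|\nabla_Fw|^2$ over it is at least $\pi/r$. The annuli swept out are disjoint, and $dr=r\,dt$. The energy of $w$ on these annuli is therefore at least
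$$\pi\log(c\delta^2/r_0)\ge\tfrac\pi2\ell-O(\log\ell).$$
Now (7) gives (10).

*Step 3: construction of the cycle.* Consider the cubic lattice $a+\delta\mathbb Z^n$, with $a$ uniform on $[0,\delta)^n$. By (8), the probability that some lattice edge meets a bad ball is $\lesssim\delta^{-n}\ell^4\rho\to0$. On that event put $T_N=\emptyset$.

Otherwise, call a two-dimensional face $F\subset U'$ odd if $\chi_N(\partial F)=1$. Its dual cell is the $(n-2)$-cube of side $\delta$ that is orthogonal to $F$ and has the same center. Let $T_N$ be the part in $U$ of the union of the cells dual to odd faces. Every three-dimensional lattice cube in $U'$ has an even number of odd faces, so $T_N$ is a cycle in $U$.

By (9), the expected number of faces that are not clean is $\lesssim\delta^{2-n}/\ell$. By (10) and (6), the expected number of clean odd faces is
$$\lesssim\ell^{-1}\delta^{2-n}\int_{U'}|\nabla u|_g^2\,d\mathrm{vol}\lesssim\delta^{2-n}.$$
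Hence $\mathrm E\,\sigma(T_N)\lesssim1$.

A *test pair* $(F,W)$ consists of a parallelogram with rational vertices and a ball with rational center and radius, such that $F+W$ lies in a closed coordinate cube contained in $U$. Let $y$ be uniform on $W$ and independent of $a$. We show that, with probability tending to one, $\chi_N(\partial F+y)$ is defined and
$$\chi_N(\partial F+y)=\#(T_N\cap(F+y))\pmod2.\tag{11}$$

Tile $\mathbb R^n$ by the cubes of side $\delta$ centered at the lattice points. Almost surely, $\Gamma=\partial F+y$ avoids their $(n-2)$-dimensional faces and crosses their facets $O(1/\delta)$ times. Join each straight piece of $\Gamma$ within a cube to the center of that cube by a triangle. At each crossing, add the triangle formed by the crossing point and the two adjacent centers. These $O(1/\delta)$ triangles have diameter $O(\delta)$ and miss $T_N$. Their total boundary modulo 2 is $\Gamma+\Gamma'$, where $\Gamma'$ is a lattice loop.

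The position of the triangles relative to $y$ depends only on $a-y$ modulo $\delta\mathbb Z^n$, which is independent of $y$. By (8), they meet a bad ball with probability $\lesssim\delta^{-1}\ell^4(\delta^2+\rho)\to0$. When they do not, $\chi_N(\Gamma)=\chi_N(\Gamma')$.

The loop $\Gamma'$ bounds, modulo 2, a union $F'$ of lattice faces in a slightly larger cube contained in $U$. By construction, $\chi_N(\Gamma')=\#(T_N\cap F')$ modulo 2. Together, $F+y$, the triangles and $F'$ form a closed surface in that cube, which meets the polyhedral cycle $T_N$ an even number of times. This proves (11).

Enumerate the test pairs, and let $p_{N,k}(a)$ be the conditional probability, given $a$, that (11) fails for the $k$th pair. Then $\mathrm E\sum_k2^{-k}p_{N,k}\to0$. By Markov's inequality we can fix $a=a_N$ so that this sum tends to zero and $\sigma(T_N)$ stays bounded. Now apply (F1), (F2) and (9), and pass to a diagonal subsequence. We obtain a cycle $T$ in $U$, of finite area, such that for every test pair and almost every $y\in W$,
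$$F+y\text{ is clean and }\chi_N(\partial F+y)=\#(T\cap(F+y))\pmod2\quad\text{for all large }N.\tag{12}$$

*Step 4: properties of the cycle.* Fix a rational two-dimensional subspace $\Pi\subset\mathbb R^n$. By the area formula and the theorems of Sard and Fubini, almost every plane $\Pi'$ parallel to $\Pi$ has three properties:

* it meets $T\cup(\Delta\cap U)$ in finitely many points;
* it meets $\Delta$ only in $\Delta^\circ$, and transversally;
* every point of $\Pi'\cap U$ is interior to arbitrarily small parallelograms in $\Pi'$ that satisfy (12).

Take a point of $(\Pi'\cap U)\setminus K$. Surround it by such a parallelogram, disjoint from $K$ and containing no other point of $T\cup\Delta$. On its boundary, Assumption 3.2 shows that for large $N$ the operator $(1-t)P_J+tu$ has exactly $J$ eigenvalues above $1/2$, for every $t\in[0,1]$. So $w$ and $P_J$ are homotopic there and have the same parity. By (12) and the sign change described in Section 2, the point lies in $T$ if and only if it lies in $\Delta$.

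Thus almost every plane parallel to $\Pi$ misses the rectifiable set $(T\triangle\Delta)\cap(U\setminus K)$. This holds for every rational $\Pi$, so the area formula shows that the set is null.

Next, let $O\Subset U$ be a small ball centered at $A_0$, and take $g_0=g_{A_0}$. Surround the points of $T\cap\Pi'\cap O$ by disjoint small parallelograms in $O$ satisfying (12). By (10),
$$\liminf_N\ \ell^{-1}\int_{\Pi'\cap O}|\nabla_{\Pi'}u|^2\ge\tfrac\pi2\,\#(T\cap\Pi'\cap O).$$
Integrate over $\Pi'$, and use Fatou's lemma, the area formula and (6). Writing $\nu_A$ for the normal plane of $T$ at $A$, we get
$$(1+\varepsilon)\mu(\bar O)\ge\frac\pi2\int_{T\cap O}[\nu_A,\Pi]_A\,d\sigma(A).$$
The factor $1+\varepsilon$ accounts for replacing $g_0$ by $g$, and $\varepsilon\to0$ with the radius of $O$.

By the differentiation theorem for Radon measures, the density of $\mu$ with respect to $\sigma|_T$ is at least $\frac\pi2[\nu_A,\Pi]_A$ almost everywhere. Taking the supremum over rational $\Pi$ gives $\mu\ge\frac\pi2\sigma|_T$ on $U$.

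Finally, extend $T$ by $\Delta$ outside $U$. The result is a cycle in $\mathcal P$. Repeating the argument with $U$ increasing to $\Omega$ gives $\mu\ge\frac\pi2\sigma|_\Delta$ on all of $\Omega\setminus K$, which completes the proof. ∎

### 4.2. Proof of Proposition 3.2

We compare areas by counting intersections with a family of surfaces, as in the classical Crofton argument for projective subspaces (Berger, 1972). The next lemma shows that ties are the most efficient way to meet our family.

**Lemma 4.1.** *Let $L$ be a uniformly distributed plane in $\mathbb R^d$, and give symmetric matrices the Frobenius inner product. There is $\kappa_d>0$ such that $\mathrm E[\nu,\mathcal M_L]\le\kappa_d$ for every two-dimensional space $\nu$ of symmetric matrices, with equality whenever $\nu=\mathcal M_{L_0}$ for a plane $L_0$.*

**Proof.** Let $B_1,B_2$ be an orthonormal basis of $\nu$. For $z\in\mathbb C^d$, put
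$$D(z)=\operatorname{Im}\big(\overline{z^{\mathsf T}B_1z}\;z^{\mathsf T}B_2z\big).$$
Let $z=x+\mathrm iy$, where $x$ and $y$ are independent $N(0,I/2)$ vectors. We first prove
$$\mathrm E|D(z)|\le3/2.\tag{13}$$

Set $B=B_1\cos\theta+B_2\sin\theta$ and $B'=dB/d\theta$. Let $q=z^{\mathsf T}Bz$ and $q'=z^{\mathsf T}B'z$, so that $D=\operatorname{Im}(\bar qq')$ for every $\theta$. If $D\ne0$, the curve $\theta\mapsto q$ is an ellipse that winds once around the origin with angular velocity $D/|q|^2$. Therefore, almost surely,
$$|D|=\frac1{2\pi}\int_0^{2\pi}\frac{D^2}{|q|^2}\,d\theta,\qquad\frac{D^2}{|q|^2}=\frac12|q'|^2-\frac12\operatorname{Re}\Big(q'^2\,\frac{\bar q}q\Big).$$
Since $\mathrm E|q'|^2=2$, it suffices to show that $\operatorname{Re}\mathrm E(q'^2\bar q/q)\ge-1$ for each $\theta$.

Rotate so that $B=\operatorname{diag}(b_1,\dots,b_d)$, and put $k_{jl}=\mathrm E(z_j^2z_l^2\,\bar q/q)$. Invariance under sign changes of the coordinates gives
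$$\mathrm E(q'^2\bar q/q)=\sum_{j,l}B'_{jj}B'_{ll}k_{jl}+2\sum_{j\ne l}(B'_{jl})^2k_{jl}.\tag{14}$$
To find $k_{jl}$, we evaluate $\psi(s)=-\mathrm E(z_j^2z_l^2e^{\mathrm is\operatorname{Re}q})$ in two ways. Averaging over a common phase of the coordinates of $z$ gives
$$\psi(s)=\mathrm E\big(z_j^2z_l^2(\bar q/q)\,\mathcal J_2(s|q|)\big),$$
where $\mathcal J_2$ is the Bessel function of order two. Since $\operatorname{Re}q=\sum b_m(x_m^2-y_m^2)$, direct Gaussian integration gives
$$\psi(s)=\frac{(1+2\cdot1_{\{j=l\}})\,s^2b_jb_l}{(1+s^2b_j^2)(1+s^2b_l^2)}\prod_m(1+s^2b_m^2)^{-1/2}.$$
The integral $\int_0^\infty\mathcal J_2(s)\,ds/s=1/2$ converges absolutely. Integrating both expressions against $2\,ds/s$ and setting $t=s^2$ yields
$$k_{jl}=(1+2\cdot1_{\{j=l\}})\int_0^\infty\frac{b_jb_l}{(1+tb_j^2)(1+tb_l^2)}\prod_m(1+tb_m^2)^{-1/2}\,dt.$$

The matrix $(k_{jl})$ is thus real and positive semidefinite, so the first sum in (14) is nonnegative. For $j\ne l$, the inequality $(1+tb_j^2)(1+tb_l^2)\ge(1+t|b_jb_l|)^2$ gives
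$$|k_{jl}|\le\int_0^\infty\frac{|b_jb_l|\,dt}{(1+t|b_jb_l|)^3}\le\frac12.$$
As $B'$ has norm one, (14) is at least $-1$. This proves (13).

Now suppose $\nu=\mathcal M_{L_0}$. We may take $L_0$ to be the first coordinate plane, and then, up to sign,
$$D(z)=(|z_1|^2+|z_2|^2)(x_1y_2-x_2y_1)=\tfrac12(Y_1^2-Y_2^2).\tag{15}$$
Here $Y_{1,2}=|z_1\mp\mathrm iz_2|^2/2$ are independent standard exponential variables. Since $\mathrm E|Y_1^2-Y_2^2|=3$, equality holds in (13).

It remains to pass from $z$ to $L$. By Gram–Schmidt orthogonalization, $z=\alpha\zeta+\beta\bar\zeta$ with $\zeta=(e+\mathrm if)/\sqrt2$, where $(e,f)$ is a uniform orthonormal pair independent of $(\alpha,\beta)$. Let $L$ be its span. The real and imaginary parts of $\sqrt2\,\zeta\zeta^{\mathsf T}$ form an orthonormal basis of $\mathcal M_L$, so $|D(\zeta)|=\frac12[\nu,\mathcal M_L]$.

The vector $z_\phi=\alpha e^{\mathrm i\phi}\zeta+\beta e^{-\mathrm i\phi}\bar\zeta$ is obtained by rotating $x$ and $y$ within $L$, and has the same law as $z$. Expanding $D(z_\phi)$ gives
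$$\frac1{2\pi}\int_0^{2\pi}D(z_\phi)\,d\phi=(|\alpha|^4-|\beta|^4)D(\zeta).$$
With $c_d=\mathrm E\big||\alpha|^4-|\beta|^4\big|$, it follows that
$$\tfrac12c_d\,\mathrm E[\nu,\mathcal M_L]\le\mathrm E|D(z)|\le\tfrac32.$$
The rotation preserves $x\wedge y$. When $\nu=\mathcal M_{L_0}$, (15) therefore shows that the sign of $D(z_\phi)$ does not depend on $\phi$, and both inequalities are equalities. Take $\kappa_d=3/c_d$. ∎

We now prove the proposition.

*Step 1: the surfaces.* For a plane $L$, write $A$ in blocks according to $L\oplus L^\perp$, and define
$$h=A_{11}-A_{12}A_{22}^{-1}A_{21},\qquad\Phi_L(A)=(\det h,A_{12},A_{22})\in\mathbb R^{n-2}.$$
Each fiber of $\Phi_L$ is parametrized by $h_0=h/\sqrt{\det h}$. Since $(A^{-1})_{11}=h^{-1}$, its tangent plane at $A$ is
$$\xi_{A,L}=\{B=B^{\mathsf T}:\operatorname{range}B\subset L,\ \operatorname{tr}(A^{-1}B)=0\}.$$
Its induced metric is the hyperbolic metric $\frac12\operatorname{tr}\big((h_0^{-1}dh_0)^2\big)$.

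We have $dA\propto dh\,dA_{12}\,dA_{22}$ and $\det A=\det h\det A_{22}$. Moreover, $dh$ is the product of a measure in $\det h$ and the hyperbolic measure in $h_0$. Hence vol is the product of the hyperbolic measure on the fiber and a measure $m_L$, with smooth positive density, on the range of $\Phi_L$. Relative to $m_L$, the Jacobian of $\Phi_L$ on $\xi_{A,L}^\perp$ therefore equals one. On a rectifiable set with normal planes $\nu_A$, it equals $[\nu_A,\xi_{A,L}]_A$.

If $L'$ is uniform, the plane $A^{1/2}L'$ has the matrix angular central Gaussian density
$$p_A(L)=(\det A)^{-1}\det\big((A^{-1})_{11}\big)^{-d/2}=(\det h)^{d/2}/\det A$$
with respect to the uniform law $dL$ (Chikuse, 1990). This density is constant on the fibers of $\Phi_L$, so we may write $p_A(L)=\tilde p_L(\Phi_L(A))$. For a rectifiable set $S$, the area formula gives
$$I_L(S):=\int\#\big(S\cap\Phi_L^{-1}(y)\big)\,\tilde p_L(y)\,m_L(dy)=\int_S[\nu_A,\xi_{A,L}]_A\,p_A(L)\,d\sigma(A).$$

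The map $B\mapsto2^{-1/2}A^{-1/2}BA^{-1/2}$ is an isometry from $g_A$ to the Frobenius inner product. It sends $\xi_{A,L}$ to $\mathcal M_{A^{-1/2}L}$, and $A^{-1/2}L$ is uniform when $L$ has density $p_A$. For $A\in\Delta^\circ$ it also preserves the normal plane $\mathcal M_{L_0}$. Lemma 4.1 now gives
$$\int I_L(S)\,dL\le\kappa_d\,\sigma(S),\qquad\text{with equality if }S\subset\Delta.\tag{16}$$

*Step 2: almost every fiber contains at most one tie.* Fix $L$. By Sard's theorem and a dimension count, almost every fiber meets $\Delta$ only in $\Delta^\circ$, and transversally. At a transversal intersection, the tied eigenspace $L_0$ projects onto $L$. Indeed, otherwise the compressions to $L_0$ of the matrices in $\xi_{A,L}$ would span at most one dimension.

Suppose such a fiber contains two distinct ties $A$ and $A'$. Then $B=A'-A=(h'-h)\oplus0$. The matrices $h$ and $h'$ are distinct, positive definite and of equal determinant, so $B$ has exactly one positive and one negative eigenvalue. Weyl's inequalities give
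$$\lambda_{J+1}(A')\le\lambda_J(A),\qquad\lambda_{J+1}(A)\le\lambda_J(A').$$
The tied eigenvalues of $A$ and $A'$ are therefore equal. It follows that $\langle v',Bv\rangle=0$ for all $v$ and $v'$ in the respective tied eigenspaces. Both spaces project onto $L$, so $B=0$, a contradiction.

*Step 3: comparison.* The cycle $T\triangle\Delta$ is supported in $K$. By (F3), almost every fiber meets $T\cap K$ and $\Delta\cap K$ in numbers of the same parity. The second number is 0 or 1, so the first is at least as large. Hence $I_L(T\cap K)\ge I_L(\Delta\cap K)$ for every $L$, and (16) gives $\sigma(T\cap K)\ge\sigma(\Delta\cap K)$.

*Step 4: equality.* If equality holds, then $T$ also minimizes area under compactly supported changes. Let $S$ be its singular set from (F4). As $S$ is closed and has zero $(n-3)$-dimensional measure, $\Delta^\circ\setminus S$ is connected.

Consider the points of $\Delta^\circ\setminus S$ that have a neighborhood in $\Delta^\circ$ contained in the support of $T$. They form an open set, which is nonempty because $T=\Delta$ outside $K$. By analyticity of the two manifolds, it is also closed in $\Delta^\circ\setminus S$. Thus $\Delta\subset T$ up to a null set, and equality of the areas gives $T=\Delta$. ∎

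### 4.3. Proof of Theorem 3.2

For Gaussian data, (1) gives
$$\mathrm E_A\|R_{J,N}\|_{\mathcal S}^2=\sum_{j\le J<i}\frac{2\lambda_j\lambda_i}{(\lambda_j-\lambda_i)^2}\lesssim\gamma^{-2}.$$
Also $\mathrm E_A\|\hat C-C\|_{\mathcal S}^4\lesssim N^{-2}$, uniformly on $\bar\Omega$. By (2), whenever $\gamma\ge N^{-1/2}$,
$$\mathrm E_A\|\hat P_J-P_J\|_{\mathcal S}^2\le\frac1N\sum_{j\le J<i}\frac{2\lambda_j\lambda_i}{(\lambda_j-\lambda_i)^2}+O(N^{-3/2}\gamma^{-3}).\tag{17}$$
In particular, Assumption 3.2 holds with $K=\emptyset$.

Write $A=O\operatorname{diag}(\lambda_1,\dots,\lambda_d)O^{\mathsf T}$ with $O$ orthogonal, and let $\omega=O^{\mathsf T}dO$. Then
$$g=\frac12\sum_{j\le d}(d\log\lambda_j)^2+\sum_{j<i\le d}\frac{(\lambda_j-\lambda_i)^2}{\lambda_j\lambda_i}\,\omega_{ji}^2.\tag{18}$$
On $\Omega$, therefore, $d\mathrm{vol}\lesssim\prod_{j<i\le d}(\lambda_j-\lambda_i)\,d\lambda\,dO$. Each of the following contributes $O(1/N)$ to the integrated mean squared error:

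* the region $\gamma<N^{-1/2}$, because the loss is bounded and the volume density contains the factor $\gamma$;
* the remainder in (17), again because of that factor;
* the terms with $i>d$, whose sum is bounded by Assumption 3.1 and the finiteness of $\operatorname{tr}C_0$;
* the terms with $i\le d$ and $i-j\ge2$, because the density contains $(\lambda_j-\lambda_i)(\lambda_j-\lambda_{j+1})\le(\lambda_j-\lambda_i)^2$.

Only the term $(j,i)=(J,J+1)$ remains. Write $\lambda_J=\lambda e^r$ and $\lambda_{J+1}=\lambda e^{-r}$, so that this term equals $1/(2\sinh^2r)$. For $A$ with simple spectrum, let $A^\flat\in\Delta^\circ$ be obtained by replacing both eigenvalues by $\lambda$. Then $A$ is determined by $A^\flat$, $r$ and $\theta\in[0,2\pi)$, where $\theta$ is twice the angle of $v_J$ in the tied plane. By (18),
$$d\mathrm{vol}=\prod_{\substack{i\le d\\ i\ne J,J+1}}\frac{(\lambda e^r-\lambda_i)(\lambda e^{-r}-\lambda_i)}{(\lambda-\lambda_i)^2}\ \sinh r\,dr\,d\theta\,d\sigma(A^\flat).$$
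Each factor in the product lies in $[0,1]$, since $\cosh r\ge1$.

Fix $\varepsilon>0$, and let $\Omega_\varepsilon$ be the closed Fisher $\varepsilon$-neighborhood of $\bar\Omega$. On $\{r>\varepsilon\}$ the remaining term is bounded. If $r\le\varepsilon$, then $A^\flat\in\Omega_\varepsilon$, and $\gamma\ge N^{-1/2}$ implies $r\ge cN^{-1/2}$ for a constant $c>0$. Hence
$$\begin{aligned}N\int_\Omega\mathrm E_A\|\hat P_J-P_J\|_{\mathcal S}^2\,d\mathrm{vol}&\le\sigma(\Delta\cap\Omega_\varepsilon)\int_{cN^{-1/2}}^{\varepsilon}\frac{\pi\,dr}{\sinh r}+O(1)\\&\le\frac\pi2\,\sigma(\Delta\cap\Omega_\varepsilon)\log N+O(1).\end{aligned}$$
Divide by $\log N$, let $N\to\infty$, and then let $\varepsilon\downarrow0$. The upper limit is at most $\frac\pi2\sigma(\Delta\cap\bar\Omega)=\frac\pi2\sigma(\Delta\cap\Omega)$. The variance never exceeds the mean squared error, so (4) gives both limits. ∎
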